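# On Strong Consistency of Species Sampling Normal Location Mixtures: Within the Kullback–Leibler Support, Only the Prior Guess Can Fail

Claude

*Autonomous unpublished manuscript*

Strong consistency of a Bayesian location mixture of normals is usually derived from the Kullback–Leibler support condition together with tail or conjugacy assumptions on the prior. In this article we show that, when the mixing distribution is a species sampling model, such assumptions matter at one density at most. Whatever the base measure, and whatever the joint prior for the weights and the common scalar standard deviation, the posterior is strongly consistent at an exponential rate at every density in the Kullback–Leibler support, except possibly the prior guess itself. When the prior guess lies in that support, we give a necessary and sufficient condition for exponential consistency there, and we show that the predictive density is consistent in any case. We also determine exactly which laws of the weights allow inconsistency for some base measure and some prior on the standard deviation. The results hold in every dimension. They rest on a sufficient condition for arbitrary mixing priors that contains the theorem of Lijoi, Prünster, and Walker (2005). For mixtures directed by a pure-jump neutral to the right process, or by a normalized random measure whose Lévy intensity meets a simple condition, Kullback–Leibler support alone is enough.

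KEY WORDS: Bayesian nonparametrics; Density estimation; Kullback–Leibler support; Neutral to the right process; Normalized random measure; Posterior inconsistency; Species sampling model; Strong consistency.

## 1. INTRODUCTION

If the true density $f_0$ belongs to the Kullback–Leibler support of the prior, then the posterior concentrates in weak neighborhoods of $f_0$ (Schwartz 1965). In density estimation one wants concentration in $L_1$-neighborhoods, and for this the support condition is not enough. The standard counterexample is due to Barron (1988) and Barron, Schervish, and Wasserman (1999); see Bariletto and Walker (2025) for a recent analysis. It is therefore natural to ask what else is needed for the priors that are actually used.

Among these priors, the normal mixtures introduced by Lo (1984) have received the most attention. Ghosal, Ghosh, and Ramamoorthi (1999) treated the Dirichlet case by means of sieves. Building on Walker (2004), Lijoi, Prünster, and Walker (2005) stated a theorem for a general mixing prior. It requires a prior guess with finite mean, and an independent prior on the standard deviation $\sigma$ under which $\sigma<1/k$ has probability of order $e^{-\gamma k}$ with $\gamma$ large. Other sufficient conditions were given by Tokdar (2006), Xing and Ranneby (2009), and Chae and Walker (2017). Multivariate Dirichlet mixtures were studied by Wu and Ghosal (2010), Shen, Tokdar, and Ghosal (2013), and Canale and De Blasi (2017).

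The closest work is that of Bariletto and Walker (2026). On the real line, and for $f_0$ with a finite logarithmic moment, they removed all conditions on the mixing prior, provided that $\sigma<ck^{-r}$ has exponentially small prior probability for some $r<1$. They also allowed any fully supported prior on $\sigma$ for species sampling models with the conjugate normal base measure, whose variance is proportional to $\sigma^2$. Each of these results frees one part of the prior by restricting the other.

Here we free both. For a species sampling mixture with arbitrary weights, arbitrary base measure $P_0$, and arbitrary prior on $\sigma$, we show that the Kullback–Leibler support contains at most one density at which strong consistency fails, namely the density of $P_0$. At that density we characterize exponential consistency, and we show that inconsistency does occur. The role of the prior guess is thus the reverse of the familiar one. When a Pitman–Yor process with positive discount models the data directly, $P_0$ is the only continuous distribution at which the posterior is consistent (James 2008; Jang, Lee, and Lee 2010).

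The proof has two parts. First, the goodness-of-fit tests of Barron (1989) show that a sample of size $n$ can be misled only by mixtures with a very small scale whose mass is spread over many more than $n$ atoms. Counting heavy atoms also underlies the sieve of Shen et al. (2013), but there those atoms must carry almost all of the mass, whereas here any fixed fraction suffices. Second, when the atoms are independent, a distribution that is spread so thinly is close to $P_0$ with overwhelming prior probability. Weak consistency then rules it out, unless $P_0$ is the true distribution.

Section 2 describes the model, states the results, and applies them to the three classes of priors discussed by Lijoi et al. (2005). Section 3 contains the proofs.

## 2. THE CONSISTENCY RESULTS

### 2.1 The Normal Mixture Model

Let $\phi_\sigma$ be the density of $\mathrm N(0,\sigma^2I)$ on $\mathbb R^d$, $d\ge1$. We consider the random density

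$$\tilde f(x)=\phi_\sigma*\tilde P(x)=\int\phi_\sigma(x-\theta)\,\tilde P(\mathrm d\theta),\tag{1}$$

where the random probability measure $\tilde P$ and the scale $\sigma\in(0,\infty)$ have an arbitrary joint prior. Prior probability and expectation are written $\Pr$ and $E$, and $\tilde F$ is the distribution with density $\tilde f$. The prior guess at $\tilde P$ is $P_0=E[\tilde P]$.

The observations $X_1,X_2,\dots$ are iid from a distribution $F_0$ with density $f_0$. Expectation over the data is written $E_0$, and "a.s." refers to $F_0^\infty$. For an event $B$ in the prior probability space $\Omega$, the posterior probability is

$$\Pi_n(B)=\frac{I_n(B)}{I_n(\Omega)},\qquad I_n(B)=E\Big[1_B\prod_{i=1}^n\frac{\tilde f(X_i)}{f_0(X_i)}\Big].\tag{2}$$

The predictive density $\hat f_n$ is the posterior mean of $\tilde f$.

The density $f_0$ is in the *Kullback–Leibler support* if $\Pr\{\int f_0\log(f_0/\tilde f)<\eta\}>0$ for all $\eta>0$. Let $\|\cdot\|$ be the $L_1$-norm and $A_\varepsilon=\{\|\tilde f-f_0\|<\varepsilon\}$. The posterior is *strongly consistent* at $f_0$ if $\Pi_n(A_\varepsilon)\to1$ a.s. for all $\varepsilon>0$. It is *exponentially consistent* if for each $\varepsilon>0$ there is $c>0$ such that, a.s., $\Pi_n(A_\varepsilon^c)\le e^{-cn}$ for all large $n$.

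For a probability measure $P$, let
$$M_k(P)=\sup\{P(S):S\text{ has at most }k\text{ points}\}$$
be the mass of its $k$ heaviest atoms. When $\tilde P$ is discrete, we write

$$\tilde P=\sum_{j\ge1}w_j\delta_{\theta_j},\qquad w_1\ge w_2\ge\dots\ge0,\qquad\sum_{j\ge1}w_j=1,\tag{3}$$

and set $w=(w_j)_{j\ge1}$ and $W_k=w_1+\dots+w_k$. Then $W_k\le M_k(\tilde P)$.

We call (1) a *species sampling mixture* if (3) holds with the $\theta_j$ iid and independent of $(w,\sigma)$ (cf. Pitman 1996). Their common law is $P_0$. No assumption is made on $P_0$ or on the joint law of $(w,\sigma)$. If $P_0$ has a density, we denote it by $p_0$.

### 2.2 Conditions for Strong Consistency

The first result applies to every prior in (1).

**Theorem 1.** Let $f_0$ be in the Kullback–Leibler support. Suppose that there are $\delta,\gamma>0$ and a weak neighborhood $U$ of $F_0$ such that, for all large $k$,

$$\Pr\{\sigma^d\le1/k,\ M_k(\tilde P)\le\delta,\ \tilde P\in U\}\le e^{-\gamma k}.\tag{4}$$

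Then the posterior is exponentially consistent at $f_0$.

Only the intersection of the three events in (4) needs to be improbable. Keeping the first event alone gives the sufficient condition

$$\Pr\{\sigma^d\le1/k\}\le e^{-\gamma k}\quad\text{for some }\gamma>0\text{ and all large }k.\tag{5}$$

For $d=1$, this special case already contains theorem 1 of Lijoi et al. (2005). It dispenses with their moment condition on $P_0$, with the independence of $\sigma$ and $\tilde P$, and with the requirement that $\gamma$ be large. It also contains the sufficiency of the prior condition (3.2) of Bariletto and Walker (2026), with no moment condition on $f_0$.

We do not use the entropy bound (6) of Lijoi et al. (2005). Its derivation assigns finite entropy to sets that contain arbitrarily remote translates of the kernel, and such sets are not totally bounded. Theorem 1 confirms their statement by a different route.

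The other two events in (4) allow us to leave the prior on $\sigma$ unrestricted. This leads to the main result. Put $\kappa=\lceil\sigma^{-d}\rceil$.

**Theorem 2.** Consider any species sampling mixture, and let $f_0$ be in its Kullback–Leibler support.

(a) If $F_0\ne P_0$, then the posterior is exponentially consistent at $f_0$.

(b) If $F_0=P_0$, then the posterior is exponentially consistent at $f_0$ if and only if, for every $\eta>0$, there are $\delta,\gamma>0$ such that

$$\Pr\{W_k\le\delta,\ W_\kappa>\eta\}\le e^{-\gamma k}\quad\text{for all large }k.\tag{6}$$

(c) In both cases, and whether or not (6) holds, $\|\hat f_n-f_0\|\to0$ a.s.

Parts (a) and (b) decide exponential consistency for every species sampling mixture at every point of its Kullback–Leibler support. Condition (6) does not involve $P_0$. Its first inequality says that the weights are too small to produce many ties in $k$ draws. Its second says that they are nevertheless large enough, relative to the scale, to make $\tilde f$ rough.

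The next result shows that more than the exponential rate can be lost.

**Theorem 3.** Fix the law of the weights $w$. The following statements are equivalent.

(a) There are $\delta,\gamma>0$ such that

$$\Pr\{W_k\le\delta\}\le e^{-\gamma k}\quad\text{for all large }k.\tag{7}$$

(b) For every $P_0$ and every prior $\mu$ for $\sigma$, with $\sigma$ independent of $\tilde P$, the species sampling mixture is strongly consistent at all densities in its Kullback–Leibler support.

Moreover, suppose that (7) fails, and let $p_0$ be any compactly supported density with $\int p_0\log p_0<\infty$. Then there is a prior $\mu$ on $(0,1]$ such that $f_0=p_0$ is in the Kullback–Leibler support and
$$\liminf_{n\to\infty}\Pi_n(A_\varepsilon)=0\quad\text{a.s., for every }\varepsilon<2.$$

In these examples the posterior concentrates, along a subsequence, on densities that are nearly singular with respect to $f_0$. Its mean still converges to $f_0$, by Theorem 2(c). We do not characterize strong consistency at $p_0$, as opposed to exponential consistency, for an individual prior that violates (6).

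The argument for Theorem 2(a) needs only conditional independence of the atoms.

**Corollary 1.** Suppose that in (3) the $\theta_j$ are conditionally independent given a $\sigma$-field $\mathscr G$ with respect to which $w$ and $\sigma$ are measurable. Let $\bar P=E[\tilde P\mid\mathscr G]$. Then Theorem 1 remains true when the event in (4) is replaced by $\{\sigma^d\le1/k,\ W_k\le\delta,\ \bar P\in U\}$.

The proofs of Theorem 1, Corollary 1, and parts (a) and (c) of Theorem 2 do not use normality. They apply to $\phi_\sigma(x)=\sigma^{-d}\phi_1(x/\sigma)$ for any probability density $\phi_1$.

### 2.3 Illustrations

Theorem 2 applies as it stands to stick-breaking priors with iid atoms, to spatial neutral to the right species sampling models, and to finite mixtures with iid atoms and any prior on the number of components. Corollary 1 extends part (a) to a random base measure $H$, which may depend on $\sigma$, because then $\bar P=H$. If $H$ takes its values in a family $\mathscr H$, then consistency on the Kullback–Leibler support can fail only in the weak closure of $\mathscr H$. For example, with a normal base measure and arbitrary hyperpriors, it can fail only at a normal density.

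For the conjugate choice $H=\mathrm N(m,\tau\sigma^2I)$, with $m$ and $\tau$ fixed, there is no exception at all. Indeed, $H\to\delta_m\neq F_0$ as $\sigma\to0$, so the event in Corollary 1 is empty for small $U$ and large $k$. This gives theorem 2 of Bariletto and Walker (2026) in every dimension and without their moment condition.

Consider next the Dirichlet process with a fixed $P_0$ and a prior on its total mass $\alpha$. By the stick-breaking representation, $\Pr\{W_k\le1/2\mid\alpha\}$ is at most the probability that a Poisson variable with mean $\alpha\log2$ is at least $k$. In the other direction, $W_k^2\le k\sum_jw_j^2$ and $E[\sum_jw_j^2\mid\alpha]=1/(1+\alpha)$, so that
$$\Pr\{W_k\le\delta\mid\alpha\}\ge3/4\quad\text{when }\alpha\ge a_k:=4k/\delta^2.$$
Hence (7) holds if and only if $E[e^{t\alpha}]<\infty$ for some $t>0$.

A fixed $\alpha$, or a gamma prior on it, therefore gives consistency on the whole Kullback–Leibler support for every $P_0$ and $\mu$. A log-normal or half-Cauchy prior on $\alpha$ does not. Linero (2026) showed that heavy-tailed priors on $\alpha$ cause inconsistency when the Dirichlet process models the data directly, and remarked that kernel mixtures avoid the problem. For normal mixtures, Theorems 2 and 3 confirm this on the Kullback–Leibler support with one unavoidable exception.

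For a concrete failure of (6), let $\alpha$ and $\sigma$ be half-Cauchy, with $\sigma$ independent of $(\alpha,\tilde P)$. The event $\{a_k\le\alpha\le2a_k,\ \kappa\ge6a_k\}$ has polynomially small probability. Given this event, the two bounds just obtained and Markov's inequality show that $\{W_k\le\delta,\ W_\kappa>1/2\}$ has probability at least $1/2$.

We turn to the other two classes considered by Lijoi et al. (2005). A *normalized random measure with independent increments* (NRMI; Regazzini, Lijoi, and Prünster 2003) has the form (3) with $w_j=J_j/\sum_iJ_i$. Here $(J_j,\theta_j)$ are the points of a Poisson process on $(0,\infty)\times\mathbb R^d$. We write its intensity as $\rho(\mathrm dv)H_v(\mathrm d\theta)$, where the $H_v$ are probability measures, $\rho$ has infinite mass, and $\int\min(v,1)\rho(\mathrm dv)<\infty$. The NRMI is homogeneous if $H_v$ does not depend on $v$. Set
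$$\bar\rho(v)=\rho((v,\infty)),\qquad m(v)=\int_{(0,v]}s\,\rho(\mathrm ds).$$

For $d=1$, a *neutral to the right* (NTR) process (Doksum 1974) is defined by $\tilde P((t,\infty))=e^{-\xi_t}$, where $\xi$ is increasing and has independent increments. We call it pure-jump if $\xi$ is the sum of its jumps. Fixed jump times are allowed.

**Corollary 2.** Let $f_0$ be in the Kullback–Leibler support.

(a) The weights of an NRMI, homogeneous or not, satisfy (7) if and only if

$$\limsup_{v\downarrow0}\frac{m(v)}{v\bar\rho(v)}<\infty.\tag{8}$$

Under (8), the posterior is exponentially consistent at $f_0$, whatever the conditional prior of $\sigma$ given $\tilde P$.

(b) Let $\tilde P$ be an NRMI, independent of $\sigma$, such that $H_v\to H$ weakly as $v\downarrow0$. If $F_0\ne H$, then the posterior is exponentially consistent at $f_0$, even when (8) fails.

(c) If $\tilde P$ is a pure-jump NTR process, then the posterior is exponentially consistent at $f_0$, whatever the conditional prior of $\sigma$ given $\tilde P$.

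Because $m(v)\le\int_0^v\bar\rho(s)\,\mathrm ds$, Karamata's theorem gives (8) whenever $\bar\rho$ is regularly varying at $0$ with index in $(-1,0]$. This covers the normalized stable, inverse Gaussian, and generalized gamma processes. By Hölder's inequality, (7) is preserved under a change of measure whose density is in $L_p$ for some $p>1$. It therefore passes from the stable case to the two-parameter Poisson–Dirichlet weights (Pitman and Yor 1997). Part (c) covers the beta-Stacy process.

By Theorem 3, condition (8) cannot be weakened. It fails for $\rho(\mathrm dv)=(v\log v)^{-2}\,\mathrm dv$ on $(0,1/2)$. With a uniform base measure and a suitable $\mu$, this homogeneous NRMI gives a normal mixture that is inconsistent at the uniform density, although that density is in the Kullback–Leibler support.

## 3. THE PROOFS

### 3.1 Preliminary Results

We write $|S|$ for the Lebesgue measure of a set $S$, and fix an integer $r$ with $\int_{[-r,r]^d}\phi_1\ge3/4$.

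We use the bounded differences inequality of McDiarmid (1989). Let $Y$ be a function of independent variables, and suppose that altering the $j$th changes $Y$ by at most $c_j$. Then each of the events $Y-EY\ge t$ and $Y-EY\le-t$ has probability at most $\exp(-2t^2/\sum_jc_j^2)$.

Call a sequence of events $(B_n)$ *negligible* if, for some $c>0$, a.s. $\Pi_n(B_n)\le e^{-cn}$ for all large $n$. A finite union of negligible sequences is negligible. In Lemmas 1 and 2 and Proposition 1, $f_0$ is assumed to be in the Kullback–Leibler support. The first lemma is the standard argument of Schwartz (1965) and Barron (1988).

**Lemma 1.** The sequence $(B_n)$ is negligible if, for some $c>0$ and all large $n$, one of the following holds:

(i) $\Pr(B_n)\le e^{-cn}$;

(ii) there are sets $R_n\subset(\mathbb R^d)^n$ with $F_0^n(R_n)\le e^{-cn}$, such that $\tilde F^n(R_n^c)\le e^{-cn}$ on $B_n$.

*Proof.* The support condition implies that, for every $b>0$, a.s. $I_n(\Omega)\ge e^{-bn}$ for all large $n$ (Ghosh and Ramamoorthi 2003, sec. 4.4). In case (i), put $R_n=\emptyset$. In both cases, Fubini's theorem gives $E_0[1_{R_n^c}I_n(B_n)]\le e^{-cn}$. By Markov's inequality and the Borel–Cantelli lemma, a.s. for all large $n$ the sample lies outside $R_n$ and $I_n(B_n)\le e^{-cn/2}$. Now take $b=c/4$. ∎

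The existence of the tests in the next lemma is due to Barron (1989). We include a short proof, based on a weighted version of the empty-cells statistic.

**Lemma 2.** Let $\mathscr C_n$ be a nonrandom Borel partition of $\mathbb R^d$ with at most $Ln$ cells, where $L$ is fixed. For every $t>0$, the events $\{\sum_{C\in\mathscr C_n}|\tilde F(C)-F_0(C)|\ge t\}$ are negligible.

*Proof.* Refining the partition can only increase the sum. Because $F_0$ has no atoms, we may thus assume that $p_C:=F_0(C)\le1/n$ for every cell, and that there are at most $(L+1)n$ cells. Let $N_C$ be the number of observations in $C$, and set
$$T=\sum_C\big[1\{N_C=0\}+(1-p_C)^{n-1}N_C\big].$$
Under sampling from a distribution $F$ with $F(C)=q_C$, the mean of $T$ is $\sum_Ch_C(q_C)$, where
$$h_C(q)=(1-q)^n+n(1-p_C)^{n-1}q.$$
For $n\ge2$, the function $h_C$ is convex on $[0,1]$ and $h_C'(p_C)=0$. On $[0,p_C]$ we have $h_C''\ge n^2(1-1/n)^{n-1}\ge n^2/e$.

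If $\sum_C|q_C-p_C|\ge t$, then $\sum_C(p_C-q_C)_+\ge t/2$. By the Cauchy–Schwarz inequality,
$$\sum_Ch_C(q_C)-E_0T\ge\frac{n^2}{2e}\sum_C(p_C-q_C)_+^2\ge cn,\qquad c=\frac{t^2}{8e(L+1)}.$$
Altering one observation changes $T$ by at most $2$. Hence the rejection region $\{T>E_0T+cn/2\}$ has both error probabilities bounded by $e^{-c^2n/8}$, and Lemma 1 applies. ∎

**Proposition 1.** For every prior in (1) and all $\varepsilon,\delta>0$, the events
$$A_\varepsilon^c\cap\{\sigma^d>1/n\ \text{ or }\ M_n(\tilde P)>\delta\}$$
are negligible.

*Proof.* For $h>0$, let $f^{[h]}$ be obtained by averaging $f$ over each cube of the lattice $h(z+[0,1)^d)$, $z\in\mathbb Z^d$.

*Step 1.* For fixed $a,t>0$ and $h=an^{-1/d}$, the events $\{\|\tilde f^{[h]}-f_0^{[h]}\|\ge t\}$ are negligible.

Choose a cube $Q$ with $F_0(Q^c)\le t/4$. Let $\mathscr C_n$ consist of the $O(n)$ lattice cubes that meet $Q$, together with the complement $R$ of their union. Since $\tilde F(R)+F_0(R)\le|\tilde F(R)-F_0(R)|+t/2$,
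$$\|\tilde f^{[h]}-f_0^{[h]}\|\le\sum_{C\in\mathscr C_n}|\tilde F(C)-F_0(C)|+t/2.$$
The claim follows from Lemma 2.

*Step 2.* For every $a>0$, the events $A_\varepsilon^c\cap\{\sigma>an^{-1/d}\}$ are negligible.

Every density $f$ satisfies $\|f-f^{[h]}\|\le2^d\sup_{|u|_\infty\le h}\|f(\cdot+u)-f\|$. Translation is continuous in $L_1$, so $\|f_0-f_0^{[h]}\|\to0$ as $h\to0$. Also,
$$\|\tilde f-\tilde f^{[h]}\|\le2^d\sup_{|u|_\infty\le h/\sigma}\|\phi_1(\cdot+u)-\phi_1\|.$$
Take $h=a'n^{-1/d}$, with $a'/a$ so small that the last bound is at most $\varepsilon/4$ when $\sigma>an^{-1/d}$. For large $n$, the event in question then implies $\|\tilde f^{[h]}-f_0^{[h]}\|\ge\varepsilon/2$, and Step 1 applies.

*Step 3.* For some $a\in(0,1]$, the events $\{\sigma\le an^{-1/d},\ M_n(\tilde P)>\delta\}$ are negligible.

Choose $a$ so that $F_0(S)\le\delta/4$ whenever $|S|\le(2r+1)^da^d$, and put $h=an^{-1/d}$. On the event in question, some set of at most $n$ points has $\tilde P$-mass greater than $\delta$. The cubes of side $2rh$ centered at these points together have $\tilde F$-mass at least $3\delta/4$. They are covered by a union $S$ of at most $(2r+1)^dn$ lattice cubes, and $|S|\le(2r+1)^da^d$. Therefore
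$$\|\tilde f^{[h]}-f_0^{[h]}\|\ge\tilde F(S)-F_0(S)\ge\delta/2,$$
and Step 1 applies again.

Steps 2 and 3, with the same $a$, prove the proposition. ∎

**Lemma 3.** In the setting of Corollary 1, let $Y=\|\tilde f-f_0\|$, or let $Y=\int g\,\mathrm d\tilde P$ with $|g|\le1$. On the event $\{W_k\le\delta\}$, the following hold.

(i) Conditioning on any $k$ of the atoms, in addition to $\mathscr G$, changes the conditional mean of $Y$ by at most $2\delta$.

(ii) $\Pr\{|Y-E[Y\mid\mathscr G]|>3\delta\mid\mathscr G\}\le2e^{-\delta k/2}$.

*Proof.* Moving a set of atoms changes $Y$ by at most twice their total weight. Any $k$ weights sum to at most $\delta$, and the atoms are conditionally independent, so (i) follows.

For (ii), condition on $\mathscr G$ and on $\theta_1,\dots,\theta_k$. We have $\sum_{j>k}(2w_j)^2\le4w_k\le4\delta/k$. By the bounded differences inequality, $Y$ deviates from its conditional mean by more than $\delta$ with probability at most $2e^{-\delta k/2}$. The inequality extends to countably many atoms here because, given $\mathscr G$, $Y$ is the uniform limit of its conditional means given finitely many of them. Combining this with (i) gives (ii). ∎

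### 3.2 Proofs of Theorem 1 and Corollary 1

The neighborhood $U$ contains a set
$$U_{2t}=\Big\{P:\ \Big|\int g_i\,\mathrm d(P-F_0)\Big|<2t,\ i=1,\dots,l\Big\},$$
where $t>0$ and the $g_i$ are uniformly continuous with $|g_i|\le1$.

*Proof of Theorem 1.* The event $A_\varepsilon^c$ is contained in the union of three events:

- the event in Proposition 1;
- the event in (4) with $k=n$;
- the event $\{\sigma^d\le1/n,\ \tilde P\notin U\}$.

The first sequence is negligible by Proposition 1, and the second by Lemma 1(i). As $\sigma\to0$, $\int g_i\,\mathrm d(\tilde F-\tilde P)\to0$ uniformly in $\tilde P$. For large $n$, the third event therefore implies $|\int g_i\,\mathrm d(\tilde F-F_0)|\ge t$ for some $i$. Reject when the sample mean of some $g_i$ differs from $\int g_i\,\mathrm dF_0$ by more than $t/2$. By Hoeffding's inequality, this test satisfies Lemma 1(ii). ∎

*Proof of Corollary 1.* The hypothesis persists when $\delta$ is decreased, so assume that $3\delta\le t$. If $\tilde P\in U_t$ and $\bar P\notin U$, then $|\int g_i\,\mathrm d(\tilde P-\bar P)|>3\delta$ for some $i$. Since $W_k\le M_k(\tilde P)$, Lemma 3(ii) gives, for large $k$,
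$$\Pr\{\sigma^d\le1/k,\ M_k(\tilde P)\le\delta,\ \tilde P\in U_t\}\le e^{-\gamma k}+2le^{-\delta k/2}.$$
Thus (4) holds for $U_t$, with a smaller $\gamma$. ∎

### 3.3 Proof of Theorem 2

For a species sampling mixture, let $\mathscr G$ be generated by $(w,\sigma)$, so that $\bar P=P_0$. If $F_0\ne P_0$, choose a weak neighborhood $U$ of $F_0$ that excludes $P_0$. The event in Corollary 1 is then empty, which proves part (a).

For the rest of this subsection, $f_0=p_0$. Write $\log_+=\max(\log,0)$ and
$$p_\sigma=\phi_\sigma*p_0,\qquad\Delta=E\big[\|\tilde f-p_0\|\mid w,\sigma\big],\qquad\omega(s)=\sup_{0<\sigma\le s}\int p_0\log_+\frac{p_0}{p_\sigma}.$$
Recall that $\|p_\sigma-p_0\|\to0$ as $\sigma\to0$. The next three lemmas do not assume the support condition. The first shows that $W_\kappa$ measures the roughness of $\tilde f$.

**Lemma 4.** For every cube $Q$,

$$\Delta\le2W_\kappa+(|Q|W_\kappa)^{1/2}+2P_0(Q^c)+3\|p_\sigma-p_0\|.\tag{9}$$

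Moreover, there is $c_0\in(0,1)$, depending only on $p_0$, such that

$$\Delta\ge c_0W_\kappa-\|p_\sigma-p_0\|\quad\text{whenever }\sigma^d\le c_0.\tag{10}$$

*Proof.* All expectations in this proof are conditional on $(w,\sigma)$. We have $\tilde f-p_\sigma=\sum_jw_j\zeta_j$, where the functions $\zeta_j=\phi_\sigma(\cdot-\theta_j)-p_\sigma$ are independent with mean zero.

The sum of the first $\kappa$ terms has norm at most $2W_\kappa$. Let $g$ be the sum of the others. Since $\sum_{j>\kappa}w_j^2\le W_\kappa/\kappa$ and $\int\phi_\sigma^2\le\sigma^{-d}\le\kappa$, we get $E\int g^2\le W_\kappa$. Hence $E\int_Q|g|\le(|Q|W_\kappa)^{1/2}$. Also,
$$E\int_{Q^c}|g|\le2\int_{Q^c}p_\sigma\le2P_0(Q^c)+2\|p_\sigma-p_0\|.$$
The triangle inequality gives (9).

For (10), choose $c_0\in(0,1)$ so that $P_0(S)\le1/4$ whenever $|S|\le3c_0(2r)^d$. Because $p_\sigma$ is an average of translates of $p_0$, such sets also satisfy $\int_Sp_\sigma\le1/4$. Let $K=\lceil c_0\kappa\rceil$, so that $K\le\kappa$ and $W_K\ge c_0W_\kappa$. If $\sigma^d\le c_0$, then $K\sigma^d\le c_0+2\sigma^d\le3c_0$.

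Let $S$ be the union of the cubes $\theta_j+[-r\sigma,r\sigma]^d$, $j\le K$. Then $|S|\le3c_0(2r)^d$, so $\int_S\zeta_j\ge1/2$ for each $j\le K$. The function $\sum_{j\le K}w_j\zeta_j$ has total integral zero, so its norm is at least $W_K$. It is the conditional mean of $\tilde f-p_\sigma$ given $\theta_1,\dots,\theta_K$. Jensen's inequality therefore gives $E\|\tilde f-p_\sigma\|\ge W_K$, and (10) follows. ∎

**Lemma 5.** If $\int p_0\log(p_0/g)<\infty$ for some normal mixture $g=\phi_\tau*P$, then $\omega(s)\to0$ as $s\to0$.

*Proof.* As $\sigma\to0$, $\log_+(p_0/p_\sigma)\to0$ in $P_0$-probability. It is enough to prove uniform integrability for $\sigma\le1$. We have
$$\log_+(p_0/p_\sigma)\le\log_+(p_0/g)+\log_+(g/p_\sigma),$$
and the first term on the right is a fixed $P_0$-integrable function. On a lattice cube $C$ of side $\sigma$, $p_\sigma\ge(2\pi e)^{-d/2}\sigma^{-d}P_0(C)$. Hence
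$$\int\frac g{p_\sigma}\,\mathrm dP_0\le(2\pi e)^{d/2}\sum_C\sigma^d\sup_Cg\le(2\pi e)^{d/2}\int\sup_{|u|_\infty\le1}\phi_\tau(x+u)\,\mathrm dx<\infty.$$
This bound does not depend on $\sigma$, so the functions $\log_+(g/p_\sigma)$ are uniformly integrable. ∎

We shall use the expansion of the likelihood over index vectors $\mathbf j=(j_1,\dots,j_n)$:

$$\prod_{i=1}^n\tilde f(X_i)=\sum_{\mathbf j}L_{\mathbf j},\qquad L_{\mathbf j}=\prod_{i=1}^nw_{j_i}\phi_\sigma(X_i-\theta_{j_i}).\tag{11}$$

**Lemma 6.** Let $0<b\le1/2$. Let $G$ be an event determined by $(w,\sigma)$, with $\Pr(G)\ge e^{-bn}$, on which $W_n\le b$ and $\sigma\le s$. Let $B$ be an event such that, on $G$,
$$\Pr(B\mid w,\sigma,\theta_{j_1},\dots,\theta_{j_n})\ge\beta$$
for all distinct $j_1,\dots,j_n$. Then
$$F_0^n\{I_n(B)<\beta e^{-4bn}\}\le\omega(s)/b.$$

*Proof.* Keep only the vectors with distinct entries in (11). For each of them, on $G$,
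$$E[1_BL_{\mathbf j}\mid w,\sigma]\ge\beta\prod_{i=1}^nw_{j_i}p_\sigma(X_i).$$
Summing over one index at a time shows that the products $\prod_iw_{j_i}$ over these vectors add up to at least $(1-W_n)^n\ge e^{-2bn}$. By Jensen's inequality,
$$I_n(B)\ge\beta e^{-3bn}E\Big[\prod_{i=1}^n\frac{p_\sigma(X_i)}{p_0(X_i)}\ \Big|\ G\Big]\ge\beta e^{-3bn}\exp\Big\{-\sum_{i=1}^nZ(X_i)\Big\},$$
where $Z(x)=E[\log_+\{p_0(x)/p_\sigma(x)\}\mid G]$. Now $Z\ge0$ and $E_0Z(X_1)\le\omega(s)$. Markov's inequality bounds the probability that $\sum_iZ(X_i)>bn$ by $\omega(s)/b$. ∎

We return to Theorem 2. Put $D_n=\{\sigma^d\le1/n,\ W_n\le\delta\}$. By Proposition 1, $A_\varepsilon^c\setminus D_n$ is negligible for all $\varepsilon,\delta>0$.

*Sufficiency in (b).* Fix $\varepsilon>0$. In (9), choose first $Q$ and then $\eta>0$ so that $\Delta\le\varepsilon/2$ whenever $W_\kappa\le\eta$ and $\sigma$ is small enough. Take $\delta$ and $\gamma$ from (6), and decrease $\delta$ so that $\delta<\varepsilon/6$. Split $D_n$ according to whether $W_\kappa>\eta$. Then (6) and Lemma 3(ii) give, for large $n$,
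$$\Pr(A_\varepsilon^c\cap D_n)\le e^{-\gamma n}+2e^{-\delta n/2}.$$
By Lemma 1(i), $A_\varepsilon^c\cap D_n$ is negligible too.

*Necessity in (b).* Suppose that the condition fails for some $\eta$, necessarily less than $1$. Then, for every $b>0$, the event
$$G_{n,b}=\{W_n\le b,\ W_\kappa>\eta\}$$
has probability greater than $e^{-bn}$ for infinitely many $n$. Put $\varepsilon=c_0\eta/6$ and $b_m=2^{-m}\varepsilon$ for $m\ge1$.

On $G_{n,b_m}$ we have $\kappa>n$, and hence $\sigma^d<1/n$. By (10), $\Delta\ge3\varepsilon$ on this event when $n$ is large. By Lemma 3(i), the conditional mean of $\|\tilde f-p_0\|$ given $(w,\sigma)$ and any $n$ atoms is then at least $2\varepsilon$. Since $\|\tilde f-p_0\|\le2$, the corresponding conditional probability of $A_\varepsilon^c$ is at least $\varepsilon/2$.

The support condition supplies the hypothesis of Lemma 5. We can therefore choose $n_1<n_2<\cdots$, large enough for the preceding paragraph to apply, such that
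$$\Pr(G_{n_m,b_m})\ge e^{-b_mn_m}\quad\text{and}\quad\omega(n_m^{-1/d})\le b_m^2.$$
By Lemma 6 and the Borel–Cantelli lemma, a.s. $I_{n_m}(A_\varepsilon^c)\ge(\varepsilon/2)e^{-4b_mn_m}$ for all large $m$. Because $E_0I_n(\Omega)\le1$, we also have a.s. $I_n(\Omega)\le n^2$ for all large $n$. Consequently,
$$\limsup_{n\to\infty}n^{-1}\log\Pi_n(A_\varepsilon^c)=0\quad\text{a.s.},$$
so the posterior is not exponentially consistent.

*Proof of (c).* If $F_0\ne P_0$, the claim follows from (a) and the bound $\|\hat f_n-f_0\|\le\varepsilon+2\Pi_n(A_\varepsilon^c)$.

Let $F_0=P_0$. In (11), $1_{D_n}L_{\mathbf j}$ is a function of $w$, $\sigma$, and at most $n$ atoms. The conditional mean of $\tilde f$ given these variables is within $2W_n$ of $p_\sigma$ in $L_1$. Thus, with $e_n=\sup_{\sigma^d\le1/n}\|p_\sigma-p_0\|$,
$$\big\|E[1_{D_n}L_{\mathbf j}(\tilde f-p_0)]\big\|\le(2\delta+e_n)E[L_{\mathbf j}].$$
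Sum over $\mathbf j$, divide by the marginal likelihood, and add the contribution of $D_n^c$. This gives
$$\|\hat f_n-p_0\|\le2\delta+e_n+\varepsilon+2\Pi_n(A_\varepsilon^c\setminus D_n).$$
Let $n\to\infty$, and then let $\varepsilon$ and $\delta$ tend to $0$ along a sequence. ∎

### 3.4 Proof of Theorem 3

Condition (7) implies (4), so (a) implies (b). It remains to prove the last assertion of the theorem, which gives the converse.

Assume that (7) fails, and let $f_0=p_0$ vanish outside a cube $Q$ and satisfy $\int p_0\log p_0<\infty$. Lemma 5 applies with $g=\phi_1$. For $s>0$, put
$$q(s)=1-\sup_{\sigma\ge s,\ \theta\in\mathbb R^d}\int_Q\phi_\sigma(x-\theta)\,\mathrm dx>0.$$

Start with $s_0=1$ and $n_0=0$. For $m=1,2,\dots$, make the following choices in order.

1. Set $b_m=\min\{2^{-m},q(s_{m-1})/6\}$.
2. Choose $n_m>n_{m-1}$ with $b_mn_m\ge2m$ and $\Pr\{W_{n_m}\le b_m\}\ge e^{-b_mn_m/2}$. This is possible because (7) fails.
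3. Choose $K_m$ with $\Pr\{W_{K_m}<1-b_m\}\le e^{-6b_mn_m}$. This is possible because $W_k\uparrow1$.
4. Choose $s_m\in(0,s_{m-1})$ with $\omega(s_m)\le b_m^2$ and $K_m(2ms_m)^d\le1/m$.

Let $\mu=\sum_{m\ge1}2^{-m}\delta_{s_m}$.

*The support condition.* Fix $m$ and condition on $\sigma=s_m$. Since $\tilde P(Q)=1$, both $\tilde f$ and $p_{s_m}$ are bounded below on $Q$ by a constant $c_m>0$. Thus
$$\int p_0\log(p_0/\tilde f)\le b_m^2+c_m^{-1}\int p_0|\tilde f-p_{s_m}|.$$
Given $w$, the variable $\tilde f(x)$ has mean $p_{s_m}(x)$ and variance at most $\phi_{s_m}(0)^2w_1$. The last integral therefore has conditional mean at most $\phi_{s_m}(0)\sqrt{w_1}$. The failure of (7) implies that $\Pr\{w_1\le\delta\}>0$ for every $\delta>0$. Hence the Kullback–Leibler divergence is less than $2b_m^2$ with positive prior probability. As $m$ is arbitrary, $p_0$ is in the support.

*Inconsistency.* The event $G=\{W_{n_m}\le b_m,\ \sigma=s_m\}$ has probability at least $2^{-m}e^{-b_mn_m/2}\ge e^{-b_mn_m}$. Lemma 6, with $B=\Omega$ and $\beta=1$, gives
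$$F_0^{n_m}\{I_{n_m}(\Omega)<e^{-4b_mn_m}\}\le b_m.$$
Let $B_m=\{\sigma\ge s_{m-1}\}\cup\{W_{K_m}<1-b_m\}$. For any event $B$, we have $E_0I_n(B)\le E[1_B\tilde F(Q)^n]$. Therefore
$$E_0I_{n_m}(B_m)\le\{1-q(s_{m-1})\}^{n_m}+e^{-6b_mn_m}\le2e^{-6b_mn_m}.$$
It follows that $I_{n_m}(B_m)>e^{-5b_mn_m}$ with probability at most $2e^{-2m}$. By the Borel–Cantelli lemma, a.s. $\Pi_{n_m}(B_m)\le e^{-2m}$ for all large $m$.

Outside $B_m$, we have $\sigma\le s_m$ and $W_{K_m}\ge1-b_m$. The union $S$ of the cubes $\theta_j+[-ms_m,ms_m]^d$, $j\le K_m$, then satisfies
$$|S|\le1/m,\qquad\tilde F(S)\ge(1-b_m)\int_{[-m,m]^d}\phi_1.$$
Since $F_0$ is absolutely continuous, $\|\tilde f-p_0\|\ge2\{\tilde F(S)-F_0(S)\}\to2$, uniformly outside $B_m$. For $\varepsilon<2$, we thus have $A_\varepsilon\subset B_m$ for all large $m$, and $\Pi_{n_m}(A_\varepsilon)\to0$ a.s. ∎

### 3.5 Proof of Corollary 2

*Part (a).* Let $S_v$ be the sum of the jumps of size at most $v$. It has mean $m(v)$ and variance at most $vm(v)$. Since $e^x-1\le2x$ on $[0,1]$, the exponential formula for Poisson processes gives $E[e^{S_v/v}]\le e^{2m(v)/v}$.

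Suppose that $m(v)\le Cv\bar\rho(v)$ for all small $v$. For large $k$, put $v=\inf\{s>0:\bar\rho(s)\le2k\}$. Then $v>0$, $v\to0$ as $k\to\infty$, and $\bar\rho(v)\le2k\le\rho([v,\infty))$. By Poisson tail bounds and Markov's inequality, the following hold outside an event of probability exponentially small in $k$:

- at least $k$ jumps have size at least $v$;
- at most $4k$ jumps have size greater than $v$;
- $S_v\le(4C+1)kv$.

Let $T_k$ be the sum of the $k$ largest jumps. Under these three conditions, $T_k\ge kv$, and the sum of all jumps is at most $4T_k+S_v\le(4C+5)T_k$. Thus (7) holds for any $\delta<1/(4C+5)$, and Theorem 1 gives exponential consistency.

Conversely, suppose that (8) fails, and put $\lambda=m(v)/v$. Along some sequence $v\downarrow0$, we have $\bar\rho(v)=o(\lambda)$ and $\lambda\to\infty$. With probability $e^{-\bar\rho(v)}$, no jump exceeds $v$. Independently, by Chebyshev's inequality, $S_v\ge m(v)/2$ with probability at least $1-4/\lambda$. When both events occur, every weight is at most $2/\lambda$. For any $\delta>0$ and $k=\lfloor\delta\lambda/2\rfloor$, we get $\Pr\{W_k\le\delta\}\ge e^{-o(k)}$ along the sequence. Hence (7) fails.

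*Part (b).* Let $\mathscr G$ be generated by $\sigma$ and the jumps. The atoms are conditionally independent, and $\bar P=\sum_jw_jH_{J_j}$. Choose a continuous $g$ with $|g|\le1$ and $4t:=\int g\,\mathrm d(F_0-H)>0$. Set $U=\{P:\int g\,\mathrm d(P-H)>3t\}$, and choose $v_0>0$ so that $\int g\,\mathrm d(H_v-H)\le t$ for $v\le v_0$.

If $W_k\le t$ and at most $k$ jumps exceed $v_0$, then $\int g\,\mathrm d(\bar P-H)\le3t$, so $\bar P\notin U$. The number of jumps exceeding $v_0$ is Poisson with a finite mean, so it exceeds $k$ with exponentially small probability. Corollary 1 applies with $\delta=t$.

*Part (c).* Let $t$ be a median of $F_0$. Since $F_0$ has no atoms,
$$U=\{P:1/4<P((-\infty,t])<3/4\}$$
is a weak neighborhood of $F_0$. On $\{\tilde P\in U\}$ we have $\xi_t<\log4<2$. If $\xi_t=\infty$ with probability one, then (4) is trivial, so assume that $E[e^{-\xi_t}]>0$.

The jumps $J$ of $\xi$ up to time $t$ consist of the points of a Poisson process and of independent jumps at countably many fixed times. For a function $g$ of constant sign with $g(0)=0$, the exponential formula and the inequality $1+x\le e^x$ give

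$$E\Big[\exp\sum_Jg(J)\Big]\le\exp E\Big[\sum_J\big(e^{g(J)}-1\big)\Big].\tag{12}$$

Taking $g(x)=-x$ shows that $E[\sum_J\min(J,1)]<\infty$. Let $S_v$ now denote the sum of those jumps up to time $t$ that have size at most $v$. By dominated convergence, $E[S_v]\to0$ as $v\to0$. Taking $g(x)=(x/v)1\{x\le v\}$ in (12) gives $E[e^{S_v/v}]\le e^{2E[S_v]/v}$. With $v=2/k$, and $k$ so large that $E[S_v]\le1/32$, we obtain
$$\Pr\{S_v>1/8\}\le e^{-k/32}.$$

Suppose that $\tilde P\in U$ and $S_v\le1/8$. Fewer than $k$ of the jumps up to time $t$ exceed $v$. The restriction of $\tilde P$ to $(-\infty,t]$ is purely atomic, and a jump of size $J$ produces an atom of mass at most $J$. The atoms produced by the jumps exceeding $v$ therefore have total mass greater than $1/4-1/8$, so $M_k(\tilde P)>1/8$. Thus (4) holds with $\delta=1/8$ and $\gamma=1/32$. ∎
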